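# A Structured Optimal Controller for Transportation on Rooted Trees with Delayed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyden, Pates and Rantzer solved a linear quadratic transportation problem on a path by two communication sweeps, which must cross the whole graph within one sample. We remove this requirement and replace the path by any tree directed away from its root. Each link may delay messages, provided that downstream messages are no slower than the goods. For independent zero-mean disturbances and forecast updates, we give an explicit controller that is optimal among all controllers with these delays, including nonlinear ones with unlimited bandwidth. In each sample a link carries two numbers downstream and at most $H+1$ upstream, where $H$ is the forecast horizon. The earlier deterministic problem is covered as the case of zero delays. For $H=0$ and stationary statistics, we also find the sharp worst-case factor by which the delays increase the optimal cost.

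## 1 Introduction

This paper concerns linear quadratic control of a network that stores, produces and ships a single good. The Riccati equation solves such problems, but its gain generally couples every input to every measurement. For a path graph with unpenalized flows, Heyden, Pates and Rantzer [1] showed that the optimal feedback and feed-forward can be evaluated by two sweeps of short messages. As they point out, the inputs must wait for the sweeps to finish. For a given sample time and link latency, this limits the size of the network.

When messages take time, the natural target is the best controller that respects the delays. If information travels at least as fast as the physical interactions, the problem is partially nested [8] and can be made convex [9]. Lamperski and Lessard [10] solve the general state feedback problem of this kind, with a positive definite input weight, and give a message passing implementation. On $N$ nodes it involves up to order $N^2$ matrix equations, and its messages and local memory grow with the network. Other approaches assume dynamically decoupled agents [11], or obtain locality at some loss of performance [12, 13, 14].

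We show that for the model of [1], on any rooted tree, the exact optimum under such delays can be reached with messages and local computations whose size does not depend on the number of nodes. For example, each node may exchange just one message with each neighbour per sample, with no online sweep at all.

### 1.1 Problem Formulation

Consider a tree with nodes $1,\dots,N$ and root $N$. Node $i$ has children $\mathcal C_i$ and, if $i\ne N$, a parent $p(i)$, written $p$ when $i$ is clear. The flow $u_i[t]$ is chosen by $p(i)$, leaves it at time $t$, and reaches $i$ after $\tau_i\ge1$ samples. Node $i$ also chooses its production $v_i[t]$. All variables are real deviations from an equilibrium. The levels obey

$$
z_i[t+1]=z_i[t]+u_i[t-\tau_i]-\sum_{j\in\mathcal C_i}u_j[t]+v_i[t]+d_i[t]+e_i[t+1], \tag{1}
$$

with $z_i[0]=e_i[0]$, $u_N\equiv0$, and $u_i[t]=0$ for $t<0$.

The disturbance $e_i$ is unannounced, while $d_i$ is planned. Fix a horizon $H\ge0$, and call a sequence $b(0),b(1),\dots$ a *profile* if $b(\ell)=0$ for $\ell>H$. At time $s$, node $i$ learns a profile $w_i[s]$ that updates its plan, so that

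$$
d_i[t]=\sum_{s=0}^{t}w_i[s](t-s).
$$

This is the additive forecast model of inventory theory [15]. Goods initially in transit can be included in $w_i[0]$ by taking $H\ge\tau_i-1$. We call the random vector $\omega_i[s]=(e_i[s],w_i[s])$ the *news* at node $i$ and time $s$.

A message takes $\alpha_i$ samples from $p(i)$ to $i$ (downstream) and $\beta_i$ samples from $i$ to $p(i)$ (upstream). Both are nonnegative integers. Let $c(k,i)$ be the total message delay along the path from $k$ to $i$, and let

$$
\mathcal F_i[t]=\sigma\big(\omega_k[s]:\ s+c(k,i)\le t\big).
$$

Inputs are *admissible* if $v_i[t]$ and $u_j[t]$, $j\in\mathcal C_i$, are square integrable and $\mathcal F_i[t]$-measurable. Given $q_i,r_i>0$, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\mathbb E\sum_{t=0}^\infty\sum_{i=1}^N\big(q_iz_i[t]^2+r_iv_i[t]^2\big)\\
\text{subject to}\quad&\text{(1), with }(u,v)\text{ admissible.}
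\end{aligned} \tag{2}
$$

For persistent disturbances we minimize the average cost instead. To treat both criteria together, let $\sigma_i$ be the total transport delay from the root to $i$, and put

$$
J_T=\mathbb E\sum_{i=1}^N\sum_{t=0}^{T+\sigma_i}\big(q_iz_i[t+1]^2+r_iv_i[t]^2\big).
$$

The cost in (2) is $J_\infty=\lim_T J_T$ plus a constant. The average cost is $\bar J=\limsup_T J_T/T$.

The problem in [1], which extends [2], is the case of a path with $\alpha_i=\beta_i=0$ and deterministic news at time zero only. Its authors have also treated irrigation canals [3], trees [4], and an implementation through prices [5]. Recently, Adlercreutz and Pates [6] and Hansson and Löfberg [7] found sparse factorizations of the optimal gain on trees of any orientation, for a discounted model without production or forecasts. To our knowledge, all these structural results concern the centralized optimum. They therefore do not solve (2) when messages are delayed.

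### 1.2 Result Preview

Each node maintains a price $\lambda_i[t]$, which measures the marginal cost of surplus, and a forecast $\pi_i[t]$ of its next price. It sends a surplus profile $\delta_i[t]$ to its parent. It sends $\pi_i[t]$ and a price correction $\mu_j[t]$ to each child $j$. The outgoing messages and the inputs are linear functions of

$$
\text{local variables},\qquad \delta_j[t-\beta_j]\ \ (j\in\mathcal C_i),\qquad \mu_i[t-\alpha_i],\qquad \pi_p[t-\tau_i].
$$

A node needs to know only the neighbour through which a piece of news arrived. The place and time at which it originated are irrelevant. News from many nodes can therefore be added into one message without loss of optimality.

## 2 Results

We need one assumption on the links and one on the news.

**Assumption 1.** $\alpha_i\le\tau_i$ for every $i\neq N$.

The upstream delays are unrestricted. Assumption 1 gives $\mathcal F_p[t-\tau_i]\subseteq\mathcal F_i[t]$. By induction on time, any scheme in which nodes act on their own levels, plans, arriving flows and received messages meets the measurability requirement in (2), however large the messages are.

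**Assumption 2.** The news is square integrable, and $\mathbb E(\omega_k[s]\mid\mathcal F_i[t])=0$ whenever $t\ge0$ and $s+c(k,i)>t$.

This holds if the vectors $\omega_k[s]$ are independent with mean zero, whatever their distributions. It also holds if all message delays are zero, the news at time zero is arbitrary, and there is no later news. The second case includes the setting of [1].

Define

$$
n_i=\tau_i-\alpha_i,\qquad m_i=\tau_i+\beta_i\quad(i\ne N),\qquad m_N=H+1.
$$

Let $\chi$ be the profile $(1,0,0,\dots)$. Empty sums are zero and empty products are one. With the gains $g_i$ of Algorithm 1 below, define for a profile $b$

$$
(G_ib)(\ell)=\sum_{a=\ell}^{H}b(a)\prod_{\nu=\ell}^{a-1}g_i(\nu).
$$

It is evaluated backwards by $(G_ib)(\ell)=b(\ell)+g_i(\ell)(G_ib)(\ell+1)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and apply Algorithm 2 to (1) with the parameters from Algorithm 1.*

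*(i) The inputs are admissible. If $J_T'$ is the cost of any other admissible inputs, then for every $T\ge1$,*

$$
J_T\le J_T'+\varepsilon_T,\qquad \varepsilon_T=\sum_{i=1}^N\frac{\mathbb E\,\pi_i[T+\sigma_i]^2}{q_i}.
$$

*(ii) If $\sup_{i,s}\mathbb E|\omega_i[s]|^2<\infty$, then $\varepsilon_T$ is bounded and the inputs minimize $\bar J$. If $\sum_{i,s}\mathbb E|\omega_i[s]|^2<\infty$, they are the almost surely unique solution of (2).*

*(iii) The closed loop is internally stable. For bounded news, all signals remain bounded when bounded errors are added to the measurements, inputs, messages and stored signals.*

*(iv) In each sample, the link between $i$ and $p(i)$ carries two numbers downstream and $\max\{1,H+1-\tau_i-\beta_i\}$ numbers upstream. Node $i$ needs*

$$
O\big((|\mathcal C_i|+1)(H+1)+m_i\big)
$$

*memory and arithmetic operations per sample. The same bound holds for its part of Algorithm 1.*

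*Proof.* The proof is in the appendix and is outlined in Section 5. ∎

The second result quantifies the cost of slow communication.

**Theorem 2.** *Let Assumption 1 hold and let $H=0$. Suppose the vectors $\omega_k[s]$ are independent and square integrable, with mean zero and distributions that do not depend on $s$. The optimal average cost is*

$$
\bar J=\sum_{k=1}^N\left(q_k\,\mathbb E\,e_k[0]^2+\frac{\mathbb E\big(e_k[0]+w_k[0](0)\big)^2}{Y_k(0)+W_k(0)}\right). \tag{3}
$$

*Let $\bar J^{\,0}$ be the optimal average cost with all message delays zero, and let $\kappa=\max_i r_i/q_i$. Then*

$$
\bar J^{\,0}\le\bar J\le\frac{1+\sqrt{1+4\kappa}}{2}\,\bar J^{\,0}. \tag{4}
$$

*For every $\kappa>0$ the constant is best possible, even among paths with three nodes.*

In particular, if $r_i\le q_i$ at all nodes, the loss is at most the golden ratio, whatever the size of the tree.

**Remark 1.** An extension to directed trees was anticipated in [1]. With zero message delays, Theorem 1 provides it for trees directed away from the root, keeping production at every node, unequal transport delays and feed-forward. Any finitely supported planned disturbances are covered by taking $H$ large enough. ◊

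**Remark 2.** Bounded messages are not possible for every orientation. Let two paths of $n$ nodes feed a common sink, with unit weights, unit transport delays and no message delays. Let the only nonzero data be the initial levels $x\in\mathbb R^n$ on the first path. Write $v^{(1)},v^{(2)}\in\mathbb R^n$ for the optimal productions on the two paths at time zero. They are linear in $x$.

Opposite changes of production at equal distance from the sink can be forwarded to cancel there, without changing any level. Hence $v^{(1)}=v^{(2)}$. Suppose $v^{(1)}=0$. Mixing the optimum with the solution that removes $x$ at once costs $(1-\epsilon)^2J_\infty+\epsilon^2|x|^2$, so optimality forces $J_\infty=0$. Then the entries of $x$ must be forwarded, and they reach the sink at different times, so $x=0$. Thus $x\mapsto v^{(2)}$ is injective, and any linear protocol must send at least $n$ numbers out of the first path at time zero. ◊

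---

**Algorithm 1: Synthesis.**

*First sweep, children before parents. At node $i$:*

1. Set $Q_i=1/q_i+\sum_{j\in\mathcal C_i}Q_j$, $\ R_i=1/r_i+\sum_{j\in\mathcal C_i}R_j$ and $W_i(0)=\sum_{j\in\mathcal C_i}\bar W_j$.
2. Set $A_i^i=W_i(0)$, and $A_i^j=W_i(0)-\bar W_j$ for $j\in\mathcal C_i$.
3. If $i\ne N$, compute for $\ell=0,\dots,n_i-1$
$$f_i(\ell)=\frac{Q_i}{Q_i+R_i+W_i(\ell)},\qquad W_i(\ell+1)=f_i(\ell)\big(R_i+W_i(\ell)\big).$$
4. If $i\ne N$, set $\bar W_i=W_i(n_i)$ and $h_i(\ell)=\prod_{\nu=\ell}^{n_i-1}f_i(\nu)$ for $0\le\ell\le n_i$. **Send** $Q_i,R_i,\bar W_i$ to the parent.

*Second sweep, parents before children.*

5. At the root, for all $\ell\ge0$,
$$Y_N(\ell)=\frac{R_N}2+\sqrt{\frac{R_N^2}4+Q_NR_N},\qquad g_N(\ell)=g_*=\frac{Q_N}{Q_N+Y_N(0)}.$$
6. Node $i\ne N$ **receives** $Y_i(m_i)=Y_p(0)+A_p^i$ and $g_i(m_i+\ell)=g_p(\ell)$, $\ell\ge0$. Only the gains with $m_i+\ell<H$ need to be sent.
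7. It then computes, for $\ell=m_i-1,\dots,0$,
$$g_i(\ell)=\frac{Q_i}{Q_i+Y_i(\ell+1)},\qquad Y_i(\ell)=R_i+g_i(\ell)Y_i(\ell+1).$$

---

**Algorithm 2: Node $i$ at time $t$.**

The tables $\Lambda_i[\cdot]$ and $D_j[\cdot]$, $j\in\mathcal C_i$, start at zero, as does $y_i[0]$. Messages with negative time index are zero. The index $o$ ranges over $\mathcal C_i\cup\{i\}$, and $j$ over $\mathcal C_i$.

*Upstream part.*

1. $\hat e_i[t]=z_i[t]-y_i[t]$.
2. $b^i=w_i[t]+\hat e_i[t]\chi$, $\ b^j=\delta_j[t-\beta_j]$, $\ b=\sum_ob^o$.
3. $\phi^o=(G_ib^o)(0)\big/\big(Y_i(0)+A_i^o\big)$.
4. $\xi(0)=\sum_o\phi^o$, and $\xi(\ell+1)=g_i(\ell)\big(\xi(\ell)+(G_ib)(\ell+1)/Q_i\big)$ for $0\le\ell<m_i$.
5. If $i\ne N$, **send** $\delta_i[t]=b(m_i+\cdot)+Q_i\big(\xi(m_i-1)-\xi(m_i)\big)\chi$ to the parent.

*Downstream part.*

6. If $i=N$, set $\Lambda_N[t+m_N]=g_*\Lambda_N[t+m_N-1]$.
7. If $i\ne N$, add $\pi_p[t-\tau_i]$ to $\Lambda_i[t+1]$, and add $h_i(\ell)\mu_i[t-\alpha_i]$ to $\Lambda_i[t+\ell]$ for $0\le\ell\le n_i$.
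8. Add $\xi(\ell)$ to $\Lambda_i[t+\ell]$ for $0\le\ell\le m_i$. Add $b^j(\ell)$ to $D_j[t+\ell]$ for $0\le\ell\le H$.
9. Read off $\lambda_i[t]=\Lambda_i[t]$ and $\pi_i[t]=\Lambda_i[t+1]$.
10. **Send** $\pi_i[t]$ and $\mu_j[t]=\xi(0)-\phi^j+h_i(0)\mu_i[t-\alpha_i]$ to child $j$. The last term is omitted at the root.

*Outputs.*

11. $v_i[t]=-\lambda_i[t]/r_i$ and $y_i[t+1]=(\lambda_i[t]-\pi_i[t])/q_i$.
12. $u_j[t]=Q_jq_i\big(y_i[t+1]-y_i[t]\big)+R_j\lambda_i[t]+\bar W_j\mu_j[t]-D_j[t]$.

---

## 3 Implementation

### 3.1 The Two Algorithms and Their Timing

Algorithm 1 is run once, offline. The numbers $1/Q_i$ and $1/R_i$ are the pooled storage and production weights of the subtree at $i$. On a path they are the parameters $\gamma_i,\rho_i$ of [1]. All $W_i(\ell)$ and $A_i^o$ are nonnegative and all $Y_i(\ell)$ are positive, so every division is defined and $0<g_*<1$.

In Algorithm 2, $y_i[t+1]$ is the level that node $i$ intends to reach. Line 1 treats any deviation from it as a new disturbance, a device taken from the system level realization [12]. Leaving the recipient's own contribution out of $A_i^j$ and $\mu_j$ follows the pattern of belief propagation on trees [16].

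If all message delays are at least one, every node runs the whole algorithm immediately, using messages it has already received. If some delays are zero, lines 1–5 are run with children before parents, and lines 6–12 with parents before children. Waiting occurs only across links with zero delay. There is no algebraic loop, because lines 1–5 use no current message from the parent.

### 3.2 Forecast Updates and Memory

Changes of plan enter through $w_i[t]$, so no separate receding horizon procedure is needed. A profile loses its first $m_i$ entries as it moves upstream. Those entries fall due before the parent can react, and line 5 replaces them by the surplus they leave behind.

The tables are shift registers. At time $t$ only $\Lambda_i[t],\dots,\Lambda_i[t+m_i]$ and $D_j[t],\dots,D_j[t+H]$ are kept. A received value of $\pi_p$ is held for $n_i\ge0$ samples before it is used in line 7.

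## 4 Example

Take a root $2$ and a leaf $1$, with $q_i=1/2$, $r_i=1$, $H=0$ and $\tau_1=\alpha_1=\beta_1=1$. Algorithm 1 gives

$$
Y_2(0)=4,\quad g_*=\tfrac12,\quad Y_1(1)=\tfrac73,\quad Y_1(0)=\tfrac{27}{13},\quad \bar W_1=0.
$$

The response to the single piece of news $d_1[0]=27$ is as follows.

| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\lambda_1[t]=-v_1[t]$ | 13 | 6 | 2 | 1 |
| $\lambda_2[t]=-v_2[t]$ | 0 | 2 | 1 | 1/2 |
| $u_1[t]$ | 0 | −4 | 0 | 0 |
| $z_1[t+1]$ | 14 | 8 | 2 | 1 |
| $z_2[t+1]$ | 0 | 2 | 1 | 1/2 |

The leaf must manage alone for two samples, and it reports at once that a surplus $\delta_1[0](0)=8$ will remain. The root learns this at time 1 and takes over half of it. The cost is $27^2/Y_1(0)=351$. Without message delays $Y_1(0)=7/3$, so the delays cost a factor $91/81$. The bound in (4) is $2$.

## 5 Proof Idea

As in [10], we split the response according to the news that causes it. Consider news at node $k$ and time zero. Node $i$ can react from time $c_i=c(k,i)$, so give it a clock that starts then. In these clocks every node knows the news from the start, and the transport delay into $i$ becomes

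$$
L_i=\tau_i+c_p-c_i=\begin{cases}m_i,&\text{if $k$ lies in the subtree at $i$,}\\ n_i,&\text{otherwise.}\end{cases} \tag{5}
$$

This is a centralized problem with modified transport delays, which are nonnegative by Assumption 1. Time-shifted levels in a subtree can then be pooled, as in [1], so each link contributes a scalar recursion of length $L_i$ (Lemma 1).

By (5), $L_i$ depends on $k$ only through the direction in which the news crosses the link. The network ahead of a message thus looks the same wherever the message started. It is summarized by $Y_i(m_i)$ in the upstream direction and by $\bar W_i$ in the downstream direction. One set of local filters therefore generates the responses to all news (Lemma 2), and closing the loop preserves them (Lemma 3).

The resulting prices satisfy

$$
\mathbb E(\lambda_i[t+1]\mid\mathcal F_i[t])=\pi_i[t],\qquad
\mathbb E(\lambda_j[t+\tau_j]\mid\mathcal F_i[t])=\lambda_i[t]\quad(j\in\mathcal C_i). \tag{6}
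$$

The second identity says that a sender expects no gain from shipping one more unit. A summation by parts turns (6) into a comparison with every admissible controller.

## 6 Conclusions and Future Work

On rooted trees, the structure found in [1] survives communication delays, as long as downstream messages keep up with the goods. Under Assumption 2 the optimal controller is explicit and internally stable, and its message size is independent of the size of the network.

We have not treated downstream messages that are slower than the goods, since the flows can then be used for signalling. Nor have we treated news that is correlated across delayed links, or penalties on the flows. We do not claim that the message counts in Theorem 1 are minimal.

## Appendix

We first verify the two scalar recursions. Given a node $i$, a number $A$ and a sequence $\xi$, define the pooled level

$$
x(0)=-A\xi(0),\qquad x(\ell+1)=Q_i\big(\xi(\ell)-\xi(\ell+1)\big). \tag{7}
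$$

**Lemma 1.** *(i) Let $b$ be a profile, $B=G_ib$ and $A\ge0$. Let*

$$
\xi(0)=\frac{B(0)}{Y_i(0)+A},\qquad \xi(\ell+1)=g_i(\ell)\Big(\xi(\ell)+\frac{B(\ell+1)}{Q_i}\Big),
$$

*where $0\le\ell<m_i$ if $i\ne N$, and $\ell\ge0$ is arbitrary if $i=N$. For these $\ell$,*

$$
x(\ell+1)=x(\ell)-R_i\xi(\ell)+b(\ell). \tag{8}
$$

*If $i\ne N$, the profile $b'=b(m_i+\cdot)+x(m_i)\chi$ satisfies $(G_pb')(0)=\big(Y_p(0)+A_p^i\big)\xi(m_i)$.*

*(ii) Let $i\ne N$, $A=W_i(0)$, $\mu\in\mathbb R$, and $\xi(\ell)=h_i(\ell)\mu$ for $0\le\ell\le n_i$. Then (8) holds with $b=0$ for $0\le\ell<n_i$. Moreover $\xi(n_i)=\mu$ and $x(n_i)=-\bar W_i\mu$.*

*Proof.* (i) The recursion can be written as $(Q_i+Y_i(\ell+1))\xi(\ell+1)=Q_i\xi(\ell)+B(\ell+1)$. Together with the choice of $\xi(0)$, this gives

$$
x(\ell)+B(\ell)=Y_i(\ell)\xi(\ell) \tag{9}
$$

wherever $\xi(\ell)$ is defined.

Next, $Q_i(1-g_i(\ell))=g_i(\ell)Y_i(\ell+1)=Y_i(\ell)-R_i$. This also holds at the root, because $Y=Y_N(0)$ solves $Y^2=R_NY+Q_NR_N$. Since $g_i(\ell)B(\ell+1)=B(\ell)-b(\ell)$, we obtain

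$$
x(\ell+1)=Q_i(1-g_i(\ell))\xi(\ell)-g_i(\ell)B(\ell+1)=(Y_i(\ell)-R_i)\xi(\ell)-B(\ell)+b(\ell).
$$

By (9), this is (8).

Finally, $g_p(\nu)=g_i(m_i+\nu)$ gives $(G_pb')(0)=x(m_i)+B(m_i)$. By (9) this equals $Y_i(m_i)\xi(m_i)$, and $Y_i(m_i)=Y_p(0)+A_p^i$.

(ii) For $0\le\ell<n_i$ we have $\xi(\ell)=f_i(\ell)\xi(\ell+1)$ and $Q_i(1-f_i(\ell))=W_i(\ell+1)$. Hence

$$
x(\ell+1)=-W_i(\ell+1)\xi(\ell+1)=-(R_i+W_i(\ell))\xi(\ell).
$$

The first equality and the definition of $x(0)$ give $x(\ell)=-W_i(\ell)\xi(\ell)$ for $0\le\ell\le n_i$. The second equality is then (8). The remaining claims follow from $h_i(n_i)=1$, also when $n_i=0$. ∎

Call Algorithm 2, with line 1 removed and $\hat e$ regarded as an external signal, the *open loop*. It is a linear time-invariant system driven by the profiles $a_k[s]=w_k[s]+\hat e_k[s]\chi$. The next lemma describes its impulse responses.

**Lemma 2.** *Suppose that the only nonzero input to the open loop is $a_k[0]=a$, and put $c_i=c(k,i)$. For every node $i$:*

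*(i) $\lambda_i[t]$, $\pi_i[t]$, $y_i[t+1]$, $v_i[t]$ and $u_j[t]$, $j\in\mathcal C_i$, vanish for $t<c_i$.*

*(ii) For $t\ge c_i$, we have $\lambda_i[t+1]=\pi_i[t]$ and $\lambda_j[t+\tau_j]=\lambda_i[t]$, $j\in\mathcal C_i$.*

*(iii) For all $t\ge0$,*

$$
y_i[t+1]=y_i[t]+u_i[t-\tau_i]-\sum_{j\in\mathcal C_i}u_j[t]+v_i[t]+\mathbf 1_{i=k}\,a(t).
$$

*Proof.* Part (i) holds because all memory starts at zero and no nonzero message reaches $i$ before time $c_i$.

*The messages.* Call the set consisting of $k$ and its ancestors the *spine*. By induction from the leaves, all profiles in line 2 vanish at nodes off the spine. A spine node $i$ sees just one possibly nonzero profile $b_i$, at time $c_i$. Its origin $o$ is $k$ if $i=k$, and is the child on the spine otherwise. Put $A_i=A_i^o$, and let $\xi_i$ be the sequence computed in line 4 at that time. Lemma 1(i) gives $\xi_i(m_i)=\xi_p(0)$ if $i\ne N$.

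For nodes off the spine, define recursively from the top

$$
b_i=0,\qquad A_i=W_i(0),\qquad \xi_i(\ell)=h_i(\ell)\xi_p(0)\quad(0\le\ell\le n_i).
$$

Line 10 and induction from the root show that $\mu_i\equiv0$ on the spine. Off the spine, they show that $\mu_i[c_p]=\xi_p(0)$ and that $\mu_i$ vanishes at all other times.

In both cases $\xi_i(L_i)=\xi_p(0)$, with $L_i$ as in (5). Extend $\xi_N$ to all $\ell\ge0$ as in Lemma 1(i), so that $\xi_N(\ell+1)=g_*\xi_N(\ell)$ for $\ell\ge H$. Going down the tree, extend the other sequences by

$$
\xi_i(L_i+\ell)=\xi_p(\ell),\qquad\ell\ge0. \tag{10}
$$

*The prices.* We claim that

$$
\lambda_i[c_i+\ell]=\xi_i(\ell),\qquad \pi_i[c_i+\ell]=\xi_i(\ell+1),\qquad\ell\ge0. \tag{11}
$$

At the root, line 8 enters $\xi_N(0),\dots,\xi_N(m_N)$ at time $c_N$, and line 6 appends the next term in each later sample. This gives (11) for $i=N$.

Suppose that (11) holds for the parent of $i$. At time $c_i$, line 7 or line 8 enters $\xi_i(0),\dots,\xi_i(L_i)$ in positions $c_i,\dots,c_i+L_i$. The only other nonzero additions come from $\pi_p[t-\tau_i]$, starting at $t=c_p+\tau_i=c_i+L_i$. At $t=c_i+L_i+\ell$, the value added in position $t+1$ is $\xi_p(\ell+1)=\xi_i(L_i+\ell+1)$, and this happens before line 9 reads it. Thus (11) holds for $i$.

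Part (ii) follows from (10), (11) and $c_i+\tau_j=c_j+L_j$.

*The balance.* Define $x_i$ by (7) from $A_i$ and the extended sequence $\xi_i$, and put

$$
E_i(\ell)=x_i(\ell+1)-x_i(\ell)+R_i\xi_i(\ell)-b_i(\ell).
$$

By Lemma 1, $E_N\equiv0$, and $E_i(\ell)=0$ for $\ell<L_i$ if $i\ne N$.

Fix $i$ and $t=c_i+\ell$ with $\ell\ge0$. Write $\Delta=q_i(y_i[t+1]-y_i[t])$. By line 11 and (11), $q_iy_i[c_i+\ell]$ equals $\xi_i(\ell-1)-\xi_i(\ell)$ for $\ell\ge1$, and it is zero for $\ell=0$. Using (10), we get for $j\in\mathcal C_i$

$$
\begin{aligned}
Q_i\Delta&=x_i(\ell+1)-x_i(\ell)+x_i(0)\chi(\ell),\\
Q_j\Delta&=x_j(L_j+\ell+1)-x_j(L_j+\ell)+x_j(L_j)\chi(\ell).
\end{aligned} \tag{12}
$$

Line 12 reads $u_j[t]=Q_j\Delta+R_j\xi_i(\ell)-s_j$, where $s_j=D_j[t]-\bar W_j\mu_j[t]$. From the description of the messages,

$$
s_j=\begin{cases}b_i(\ell),&j\text{ on the spine},\\ -\bar W_j\xi_i(0)\chi(\ell),&j\text{ off the spine}.\end{cases} \tag{13}
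$$

By line 5 in the first case and Lemma 1(ii) in the second,

$$
s_j=b_j(L_j+\ell)+x_j(L_j)\chi(\ell).
$$

With (10) and (12), this gives $u_j[c_i+\ell]=E_j(L_j+\ell)$. Both sides also vanish for $-L_j\le\ell<0$. Applying this to the link into $i$ yields

$$
u_i[c_i+\ell-\tau_i]=E_i(\ell),\qquad\ell\ge0. \tag{14}
$$

At the root both sides of (14) are zero.

In all cases, $A_i$ is the sum of $\bar W_j$ over the children off the spine. Hence (13) gives

$$
\mathbf 1_{i=k}\,a(t)+\sum_{j\in\mathcal C_i}s_j=b_i(\ell)+x_i(0)\chi(\ell).
$$

By the definitions of $Q_i$ and $R_i$, and then (12),

$$
\begin{aligned}
&y_i[t+1]-y_i[t]-v_i[t]+\sum_{j\in\mathcal C_i}u_j[t]-\mathbf 1_{i=k}\,a(t)\\
&\qquad=Q_i\Delta+R_i\xi_i(\ell)-b_i(\ell)-x_i(0)\chi(\ell)=E_i(\ell).
\end{aligned}
$$

Together with (14), this proves (iii) for $t\ge c_i$. For $t<c_i$ all terms vanish, since $t-\tau_i<c_p$ when $i\neq N$. ∎

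We now close the loop.

**Lemma 3.** *When Algorithm 2 is applied to (1), we have $\hat e=e$ and $z=y+e$. If errors are added as in Theorem 1(iii), the maps from the news and the errors to all signals are linear and time-invariant, with exponentially decaying impulse responses.*

*Proof.* In the open loop, the messages $\delta$ only move up the tree, and $\mu,\pi$ only move down without affecting $\delta$. All memory consists of finite shift registers, except for the scalar recursion in line 6, whose pole is $g_*\in(0,1)$. The open loop is therefore exponentially stable, both from its inputs and from the errors.

Superposing Lemma 2(iii) over all nodes and times gives

$$
y_i[t+1]=y_i[t]+u_i[t-\tau_i]-\sum_{j\in\mathcal C_i}u_j[t]+v_i[t]+d_i[t]+\hat e_i[t]+\eta_i[t].
$$

Here $u,v$ are the inputs actually applied. By linearity, $\eta$ is the output of an exponentially stable filter driven by the errors alone. Subtracting this from (1),

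$$
z_i[t+1]-y_i[t+1]=\big(z_i[t]-y_i[t]-\hat e_i[t]\big)+e_i[t+1]-\eta_i[t].
$$

The bracket is minus the error made in line 1. Also $z_i[0]-y_i[0]=e_i[0]$. Without errors, we conclude that $\hat e=z-y=e$. With errors, $z-y$ and $\hat e$ are exponentially stable functions of $e$ and the errors. All remaining signals are obtained from these through the open loop. ∎

*Proof of Theorem 1.* Part (iii) follows from Lemma 3. Part (iv) follows by counting operations, with the storage described in Section 3.2. In particular, $\delta_i[t](\ell)=0$ for $\ell>\max\{0,H-m_i\}$.

By Lemma 3, each signal at a given time is a finite sum of shifted responses from Lemma 2, one for each piece of news. Lemma 2(i) shows that the inputs are admissible and that $\lambda_i[t]$ and $\pi_i[t]$ are $\mathcal F_i[t]$-measurable.

Consider the differences $\lambda_i[t+1]-\pi_i[t]$ and $\lambda_j[t+\tau_j]-\lambda_i[t]$. By Lemma 2(ii), news $\omega_k[s]$ with $s+c(k,i)\le t$ contributes nothing to them. All other news has conditional mean zero given $\mathcal F_i[t]$, by Assumption 2. This proves (6).

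Take any other admissible inputs, and let $(\tilde z,\tilde u,\tilde v)$ be their trajectory minus ours. Then $\tilde z_i[0]=0$ and

$$
\tilde z_i[t+1]-\tilde z_i[t]-\tilde v_i[t]=\tilde u_i[t-\tau_i]-\sum_{j\in\mathcal C_i}\tilde u_j[t]. \tag{15}
$$

By Assumption 1 and induction on $t$, $\tilde z_i[t+1]$ is $\mathcal F_i[t]$-measurable. Put $T_i=T+\sigma_i$, and let $\tilde J_T$ be $J_T$ evaluated at $(\tilde z,\tilde v)$. Then $J_T'-J_T=\tilde J_T+2\Gamma$, where

$$
\Gamma=\mathbb E\sum_i\sum_{t=0}^{T_i}\big(q_iz_i[t+1]\tilde z_i[t+1]+r_iv_i[t]\tilde v_i[t]\big).
$$

We have $r_iv_i[t]=-\lambda_i[t]$ and $q_iz_i[t+1]=\lambda_i[t]-\pi_i[t]+q_ie_i[t+1]$. By (6) and Assumption 2, conditioning on $\mathcal F_i[t]$ allows us to replace $q_iz_i[t+1]$ in $\Gamma$ by $\lambda_i[t]-\lambda_i[t+1]$.

Now sum by parts, use (15), and collect the flow terms link by link. Since $T_j=T_{p(j)}+\tau_j$, this gives

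$$
\Gamma=\sum_{j\ne N}\sum_{t=0}^{T_{p(j)}}\mathbb E\big[(\lambda_j[t+\tau_j]-\lambda_{p(j)}[t])\,\tilde u_j[t]\big]-\sum_i\mathbb E\big[\lambda_i[T_i+1]\,\tilde z_i[T_i+1]\big].
$$

The first sum vanishes by (6), because $\tilde u_j[t]$ is $\mathcal F_{p(j)}[t]$-measurable. In the second sum, (6) lets us replace $\lambda_i[T_i+1]$ by $\pi_i[T_i]$. Applying $q\tilde z^2-2\pi\tilde z\ge-\pi^2/q$ to the last level term of each node, we find

$$
J_T'-J_T\ge\tilde J_{T-1}-\varepsilon_T. \tag{16}
$$

This proves (i).

By Lemma 3, the root mean square of each signal is bounded by the convolution of an exponentially decaying sequence with the root mean square of the news. If the second moments of the news are bounded, then so is $\varepsilon_T$. Dividing (16) by $T$ proves average optimality.

If the second moments are summable, then $J_\infty<\infty$ and $\varepsilon_T\to0$. Hence $J_\infty'\ge J_\infty+\tilde J_\infty$, so our inputs are optimal, and any other optimum has $\tilde z=\tilde v=0$ almost surely. Equation (15) then gives $\tilde u=0$, by induction from the leaves. This proves (ii). ∎

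*Proof of Theorem 2.* Take a response from Lemma 2 with $H=0$. Multiply the balance in part (iii) of that lemma by $\lambda_i[t]$, and sum over $i$ and $t$. The sums converge absolutely, and the flow terms cancel by parts (i) and (ii). Summation by parts and line 11 of Algorithm 2 give

$$
\sum_{i,t}\big(q_iy_i[t+1]^2+r_iv_i[t]^2\big)=\lambda_k[0]\,a(0)=\frac{a(0)^2}{Y_k(0)+W_k(0)}.
$$

Responses to different pieces of news are uncorrelated, and $y_i[t]$ is independent of $e_i[t]$. The expected cost per sample therefore converges to the right side of (3). By Theorem 1, this is the optimal average cost.

The lower bound in (4) holds because delays shrink the admissible set. For the upper bound, define

$$
\theta(x)=\sqrt{\tfrac14+x}-\tfrac12,\qquad \Omega_i=R_i\,\theta(Q_i/R_i),\qquad F_i(X)=\frac{Q_i(R_i+X)}{Q_i+R_i+X}.
$$

On $[0,\infty)$, the map $F_i$ is an increasing contraction bounded by $Q_i$. Its fixed point is $\Omega_i$, since $\Omega_i(R_i+\Omega_i)=Q_iR_i$. The recursions in Algorithm 1 read

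$$
W_i(\ell+1)=F_i(W_i(\ell)),\qquad Y_i(\ell)-R_i=F_i\big(Y_i(\ell+1)-R_i\big).
$$

Since $\theta$ is concave, Jensen's inequality gives

$$
\Omega_i\ge\frac{\theta(r_i/q_i)}{r_i}+\sum_{j\in\mathcal C_i}\Omega_j\ge\sum_{j\in\mathcal C_i}\Omega_j.
$$

Induction from the leaves now gives $0\le W_i(\ell)\le\Omega_i$. Induction from the root gives $Y_i(\ell)\ge R_i+\Omega_i$. Indeed, equality holds at the root, and $Y_i(m_i)\ge Y_p(0)\ge R_p+\Omega_p\ge R_i+\Omega_i$. Also $Y_i(0)\le R_i+Q_i$, since $m_i\ge1$. Thus, for all message delays satisfying Assumption 1,

$$
R_k+\Omega_k\le Y_k(0)+W_k(0)\le R_k+\Omega_k+Q_k.
$$

Since $Q_k\le\kappa R_k$, the ratio of these two bounds is

$$
1+\frac{Q_k}{R_k+\Omega_k}=1+\theta(Q_k/R_k)\le1+\theta(\kappa)=\frac{1+\sqrt{1+4\kappa}}2.
$$

Applying this to each term of (3) proves (4).

For sharpness, take the path $3\to2\to1$ with

$$
(r_1,r_2,r_3)=(1,1/\epsilon,\epsilon),\qquad q_i=r_i/\kappa,\qquad \tau_1=n,\qquad \tau_2=1.
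$$

Let $w_2$ be the only nonzero news. Let first $n\to\infty$ and then $\epsilon\to0$.

Without message delays, $W_2(0)$ is the $n$th iterate of $F_1$ at zero, so it tends to $\Omega_1=\theta(\kappa)$. Since $Y_3(0)\ge1/\epsilon$, we also have

$$
Y_2(0)=R_2+\frac{Q_2Y_3(0)}{Q_2+Y_3(0)}\to1+\kappa.
$$

With $\alpha_1=\beta_2=n$ and $\alpha_2=\beta_1=0$, we have instead $W_2(0)=0$. The recursion for $Y_2$ then has $n+1$ steps, so $Y_2(0)$ tends first to $R_2+\Omega_2$ and then to $1+\theta(\kappa)$.

By (3) and the identity $\kappa=\theta(\kappa)(1+\theta(\kappa))$,

$$
\frac{\bar J}{\bar J^{\,0}}\to\frac{1+\kappa+\theta(\kappa)}{1+\theta(\kappa)}=1+\theta(\kappa).\qquad∎
$$
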